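\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\xs}{x^\sharp}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\rad}{rad}

\title{A sharp quadratic barrier for stable denoising\\ with generative networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the SUNLayer model of Jin, Mixon and Villar, a suitable activation function forces every critical point of the denoising loss to lie near the true latent code, up to sign. We determine how accurate a guarantee of this kind can be. For noise of norm $\delta\to0$, the smallest possible angular error is $(\frac\pi2+o(1))\delta^2$. A polynomial SUNLayer attains it, and no $C^1$ generator with unit-norm outputs does better. For white noise of variance $\delta^2/n$ and latent space $S^n$, the smallest root mean square error among activations with no spurious local minimizers is $(\frac{\pi}{\sqrt2}+o(1))\delta^2\sqrt{\log(1/\delta)}$, uniformly in $n\ge5$ and in the depth. In comparison, the identity activation has error of order $\delta$, and without the landscape requirement the error can be as small as $e^{-c/\delta^2}$.
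\end{abstract}

\section{Introduction}

A generative network $G$ can serve as a prior in an inverse problem \cite{bora,hand}. To denoise an observation $y$ of $G(\xs)$, one searches for a latent code $x$ that minimizes $\|G(x)-y\|^2$. This loss is not convex, so guarantees for local search usually rest on a description of its critical points.

Jin, Mixon and Villar \cite{jmv} introduced the SUNLayer model to isolate the role of the activation function in this problem. Its latent space is the sphere $S^n$, and the activation enters only through a kernel $g(x\cdot x')=\langle G(x),G(x')\rangle$. Their main theorem places all critical points near $\pm\xs$ when the noise is small compared with $T=\inf|g'|$. They use $T$ to compare activations.

We ask how far that theorem can be improved, by a better analysis or by a better activation. There are two competing effects. An activation that stretches the latent sphere makes nearby codes easier to tell apart. It also amplifies the gradient of the noise everywhere, while the noiseless loss is bounded and cannot be steep everywhere. We find the point at which the second effect creates spurious minimizers. The conclusion is that a nonlinearity can essentially square the latent error of the linear model while keeping the landscape benign, and can do no more.

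\subsection{Related works}

The closest work is \cite{jmv}. For arbitrary noise of norm $\delta$, its theorem certifies an angular error of order $\sqrt\delta$ at best (see Section~\ref{sec:denoising}), and it contains no lower bound. For ReLU networks with random weights, Hand and Voroninski \cite{hand} proved that the landscape is favorable. Heckel, Huang, Hand and Voroninski \cite{heckel} obtained latent and image errors that are linear in the noise level, and Cocola \cite{cocola} relaxed their assumptions on the widths. Those rates are optimal in the image space. We optimize over the generator and measure the error in the latent space, as in \cite{jmv}.

Without a requirement on the landscape, our question is the classical one of nonlinear modulation \cite{shannon,wj}, where the error can be exponentially small in the signal-to-noise ratio. Merhav \cite{merhav} studies the trade-off between accuracy and the probability of a gross error. We borrow from that literature the device of cutting a curve of signals into indistinguishable pieces. A similar trade-off appears in population coding \cite{kim}. In these works the decoder searches globally, so local minimizers do no harm.

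With white noise, the SUNLayer loss is an isotropic Gaussian field plus a planted signal. Expected numbers of critical points of such functions have been computed for spherical spin glasses \cite{ab,fyodorov} and spiked tensors \cite{bmmn}. Belius, \v Cern\'y, Nakajima and Schmidt \cite{bcns} proved that a strong linear signal leaves only two critical points; see also \cite{hs}. Their first-moment formula already shows the balance between entropy and slope that produces our logarithm. Subag \cite{subag} proved concentration of the count for pure models without signal. These results fix the covariance and let the dimension grow. Our lower bound needs local optima to exist with high probability, uniformly over covariances that depend on the noise level and may involve any number of scales.

\subsection{Main contributions}

For bounded noise, we find the best possible radius in the theorem of \cite{jmv}, with its leading constant, and show that one SUNLayer is asymptotically optimal among all normalized $C^1$ generators (Theorem~\ref{thm:bounded}). Our main result concerns white noise. We find the sharp threshold for $g'(1)$ above which every activation has spurious local minimizers (Theorem~\ref{thm:white}). This determines the optimal risk (Corollary~\ref{cor:risk}). One explicit family of kernels, independent of $n$, attains both bounds. We are not aware of earlier lower bounds on latent accuracy under a landscape requirement. Table~\ref{tab} summarizes the results.

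\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Bounded noise & White noise\\
\midrule
Identity activation & $\delta$ & $\delta$\\
Best activation with a benign landscape & $\frac\pi2\delta^2$ & $\frac{\pi}{\sqrt2}\delta^2\sqrt{\log(1/\delta)}$\\
No requirement on the landscape & arbitrarily small & at most $e^{-c/\delta^2}$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Latent error to leading order as $\delta\to0$. The middle row is the subject of this paper. Its white noise lower bound assumes $n\ge5$.}
\end{table}

\section{The SUNLayer model and its gain}\label{sec:model}

For $x\in S^n$ write $f_x(u)=x\cdot u$. An activation $\theta$ defines the layer $G(x)=\theta\circ f_x\in L^2(S^n)$. The norm $\|G(x)\|$ is the same for all $x$, and we scale $\theta$ so that it equals $1$. Let $P_k=P_{n,k}$ be the Gegenbauer polynomial of degree $k$ for $S^n$, with $P_k(1)=1$. Let $\varphi_{n,k}$ be the positive multiple of $P_k$ that reproduces the spherical harmonics of degree $k$. If $\theta=\sum_k a_k\varphi_{n,k}$, then by \cite{jmv},
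\[
\langle G(x),G(x')\rangle=g(x\cdot x'),\qquad g=\sum_k a_k^2\varphi_{n,k}=\sum_k w_kP_k,\qquad w_k\ge0,\quad \sum_kw_k=1 .
\]
Taking square roots shows that every finite convex combination of the $P_k$ is the kernel of a polynomial activation.

\begin{definition}[Gain]
Let $\lambda_k=\lambda_{n,k}=k(k+n-1)/n=P_k'(1)$. The \emph{gain} of $\theta$ is $\kappa=\sum_kw_k\lambda_k=g'(1)$. We call $\theta$ \emph{admissible} if $\sum_{k\ge1}w_k\lambda_k\log\lambda_k<\infty$.
\end{definition}

We have $\|G(x)-G(x')\|\le\sqrt\kappa\,|x-x'|$, and $\|dG_xu\|=\sqrt\kappa\,|u|$ for tangent vectors $u$. An activation is admissible whenever $\theta\circ f_x$ has Sobolev regularity greater than $1$. This includes polynomials, ReLU, ELU, softplus and tanh.

Depth gives nothing new. A composition of normalized polynomial layers has kernel $g_L\circ\dots\circ g_1$. By Proposition~\ref{prop:classical} below, this is also the kernel of a single polynomial layer. Generators with equal kernels differ by a linear isometry of their spans. So our lower bounds apply to the end-to-end loss at every depth.

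\subsection{Denoising}\label{sec:denoising}

We observe $y=G(\xs)+\eta$. Up to an additive constant, the loss $\|G(x)-y\|^2$ equals $-2H(x)$, where
\[
H(x)=S(x)+\langle G(x),\eta\rangle,\qquad S(x)=\langle G(x),G(\xs)\rangle .
\]
Thus local minimizers of the loss are local maximizers of $H$ on $S^n$. We write $\angle(x,x')=\arccos|x\cdot x'|$, which satisfies the triangle inequality. We consider two models of noise at level $\delta$.
\begin{itemize}
\item \emph{Bounded noise:} $\eta$ is arbitrary with $\|\eta\|\le\delta$.
\item \emph{White noise:} the coordinates of $\eta$ in an orthonormal basis are independent $N(0,\sigma^2)$, with $\sigma=\delta/\sqrt n$. Its projection on a tangent space of $G(S^n)$ then has mean square $\delta^2$. We take $-2H$ as the loss. Here $H=S+\sigma Z$, where $Z$ is a centered Gaussian field with covariance $g(x\cdot x')$.
\end{itemize}

The main theorem of \cite{jmv} gives $|\hat x\cdot\xs|\ge 1-2\epsilon_0/(T+\epsilon_0)$ for each critical point $\hat x$, where $\epsilon_0<T$ is a certain upper bound for the gradient of $\langle G(\cdot),\eta\rangle$. For the worst bounded noise, $\epsilon_0\ge\delta\sqrt\kappa$, whereas $T\le\min(1,\kappa)\le\sqrt\kappa$. Hence $\epsilon_0/T\ge\delta$, and the certified angle is at least $2\arctan\sqrt\delta$.

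Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$. They may depend on a fixed tolerance $\eps$, but never on $n$ or $\theta$.

\section{Preliminaries: spherical harmonics and Gaussian fields}

\begin{proposition}[\cite{szego,schoenberg}]\label{prop:classical}
The following hold for $n\ge1$.
\begin{enumerate}
\item $|P_{n,k}|\le1$ on $[-1,1]$, and $P_{n,k}'=\lambda_{n,k}P_{n+2,k-1}$ for $k\ge1$.
\item For a polynomial $g$, the kernel $g(x\cdot x')$ is positive semidefinite on $S^n$ if and only if $g$ is a nonnegative combination of the $P_{n,k}$. In particular, every power $t^j$ is such a combination, and $P_{n,k}(\cos\alpha)$ is a convex combination of the functions $\cos j\alpha$.
\end{enumerate}
\end{proposition}

Since $\lambda_{n+2,k-1}=\frac n{n+2}(\lambda_{n,k}-1)$, the first item gives $|P_k^{(r)}|\le\lambda_k^r$ on $[-1,1]$. Note also that $\lambda_0=0$ and $\lambda_k\ge1$ for $k\ge1$. Put $\mu_r=\sum_kw_k\lambda_k^r$ and $m(\alpha)=g(\cos\alpha)$. If finitely many weights are nonzero, then
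\begin{equation}\label{eq:moments}
\mu_r\le|m^{(2r)}(0)|\le C\sum_{i=1}^rg^{(i)}(1)\le C\mu_r\qquad(1\le r\le4).
\end{equation}
The first inequality is Jensen's inequality for the cosine expansion of each $P_k(\cos\alpha)$, and the second is the chain rule.

The next lemma is a dimension-free form of the classical decay of Gegenbauer polynomials. The fact that $g$ is $C^2$ on $(-1,1)$ for $n\ge5$ is due to Ziegel \cite{ziegel}.

\begin{lemma}\label{lem:decay}
Let $n\ge5$, $k\ge1$ and $0<\alpha<\pi$. Then
\[
|P_k^{(r)}(\cos\alpha)|\le C\lambda_k^r\big(\sqrt{\lambda_k}\sin\alpha\big)^{-r-2}\qquad(r=0,1,2).
\]
Consequently every kernel satisfies $|g'(\cos\alpha)|+|g''(\cos\alpha)|\le C\sin^{-4}\alpha$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:prelim}. \end{proof}

We use three standard facts about Gaussian measures.
\begin{itemize}
\item \emph{Dudley's bound} \cite{at}. The expected supremum of a centered Gaussian process is at most $C\int_0^\infty\sqrt{\log N(s)}\,ds$, where $N(s)$ is its covering number in the $L^2$ metric.
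\item \emph{Borell--TIS} \cite{at}. If all variances are at most $v$, the supremum exceeds its mean by $s$ with probability at most $e^{-s^2/2v}$.
\item \emph{Maurey's inequality} \cite{maurey}. Two sets at Euclidean distance $s$ have standard Gaussian measures whose product is at most $e^{-s^2/4}$.
\end{itemize}

By a \emph{field} we mean a continuous centered Gaussian process $U$ on $S^n$ with covariance $\sum_kw_kP_k(x\cdot x')$, where $w_k\ge0$, $\sum_kw_k\le1$ and $\mu_1<\infty$. We write $\mu_r(U)$ when several fields are present. We use the charts
\[
x_z=\frac{x+z}{\sqrt{1+|z|^2}}\quad(z\in x^\perp),\qquad U^x(z)=U(x_z).
\]
The symbol $\nabla$ denotes the spherical gradient, and $D$ denotes differentiation in a chart.

\begin{lemma}\label{lem:field}
Let $U$ be a field, $x\in S^n$ and $0<\rho\le1$.
\begin{enumerate}
\item[\textbf{(a)}] $\E\sup|U|\le C\sqrt{n\log(2+\mu_1)}$ and $\E\sup_{|z|\le\rho}|U(x_z)-U(x)|\le C\sqrt{n\rho\,\mu_{1/2}}$.
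\item[\textbf{(b)}] If finitely many weights are nonzero, then for $1\le r\le3$ every $r$-th derivative of $U^x$ along unit vectors has variance at most $C\mu_r$. Moreover,
\[
\E\sup_{|z|\le\rho}\|D^2U^x(z)\|\le C\sqrt{n(\mu_2+\rho^2\mu_3)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:prelim}. \end{proof}

\section{Analysis}

\subsection{Noiseless case}

If $x\cdot\xs=\cos\alpha$, then $|\nabla S(x)|=|m'(\alpha)|$. Since $|m|\le1$, the mean value theorem gives, for every admissible activation and every $\beta\in(0,\pi/2)$, a point $x_0$ with
\begin{equation}\label{eq:flat}
\angle(x_0,\xs)\ge\beta,\qquad|\nabla S(x_0)|\le\frac2{\pi-2\beta}.
\end{equation}
The kernel $\frac2\pi\arcsin t$ of the sign activation has the extremal slope $2/\pi$ at all angles. We truncate its Taylor series and add a small multiple of a high power, which supplies the gain. For odd $p$ and $0<a<1$, define $g=g_{a,p}$ by $g(1)=1$ and
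\[
g'(t)=\frac{2(1-a)}\pi\sum_{i=0}^{(p-1)/2}c_it^{2i}+ap\,t^{p-1},\qquad c_i=\binom{2i}i4^{-i}.
\]

\begin{lemma}\label{lem:kernel}
For every $n\ge1$, $g_{a,p}$ is the kernel of a polynomial activation, and the following hold.
\begin{enumerate}
\item[\textbf{(a)}] $ap\le\kappa\le ap+\sqrt p$, and $\mu_r\le C\kappa p^{r-1}$ for $r=2,3$.
\item[\textbf{(b)}] $|m'(\alpha)|\ge\min\{\frac2\pi(1-a),\,ap\sin\alpha\}$ on $[0,\pi]$, and $1-g(t)\ge a(1-t^p)$ on $[-1,1]$.
\item[\textbf{(c)}] $\|D^2S^{\pm\xs}(z)\pm\kappa\,\Id\|\le Cp\kappa|z|^2$ for $|z|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sum_ic_it^{2i}=(1-t^2)^{-1/2}$, we have $\int_0^1g'\le1$. So $g(0)\ge0$, all coefficients of $g$ are nonnegative, and Proposition~\ref{prop:classical} applies. Part (a) follows from $\sum_{i\le(p-1)/2}c_i=p\,c_{(p-1)/2}\le\sqrt p$, from $g^{(i)}(1)\le p^{i-1}\kappa$, and from \eqref{eq:moments}.

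The $c_i$ decrease, so the omitted tail of the series at $t=\cos\alpha$ is at most $t^{p-1}/\sin\alpha$. Therefore
\[
|m'(\alpha)|\ge(1-t^{p-1})\tfrac2\pi(1-a)+t^{p-1}ap\sin\alpha ,
\]
which is a convex combination of the two terms in (b). The second claim in (b) follows by integrating $g'(t)\ge apt^{p-1}$.

For (c), $S^{\xs}(z)=g(t(z))$ with $t(z)=(1+|z|^2)^{-1/2}$. Its Hessian is $g'(t)D^2t+g''(t)Dt\otimes Dt$. Now use $\|D^2t+\Id\|\le C|z|^2$, $|Dt|\le|z|$, $|g''|\le p\kappa$ and $|g'(t)-\kappa|\le p\kappa|z|^2$. The claim at $-\xs$ follows because $g-g(0)$ is odd.
\end{proof}

\subsection{Denoising with bounded noise}

Let $\rad(G,\delta)$ be the supremum of $\angle(\hat x,\xs)$ over all $\xs$, all $\|\eta\|\le\delta$ and all critical points $\hat x$ of the loss. This is the quantity that the theorem of \cite{jmv} controls.

\begin{theorem}\label{thm:bounded}
Let $n\ge1$.
\begin{enumerate}
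\item[\textbf{(a)}] Every $C^1$ map $G$ from $S^n$ to the unit sphere of a real Hilbert space satisfies, for all $\delta>0$,
\[
\rad(G,\delta)\ge\frac\pi2\cdot\frac{\delta^2}{1+3\delta^2}.
\]
\item[\textbf{(b)}] For small $\delta$ there is a polynomial SUNLayer with $\rad(G,\delta)\le\frac\pi2\delta^2(1+O(\delta^{2/3}))$. Its loss has exactly two critical points whenever $\|\eta\|\le\delta$.
\item[\textbf{(c)}] For polynomial SUNLayers with $n\ge5$, the lower bound $(\frac\pi2-o(1))\delta^2$ holds even if the supremum is taken only over local minimizers.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:bounded} (a)]
Let $R=\rad(G,\delta)$. We may assume $R<\pi/2$. First,
\begin{equation}\label{eq:twopoint}
\|G(x)-G(x')\|\le2\delta\quad\Longrightarrow\quad\angle(x,x')\le2R .
\end{equation}
Indeed, $\frac12(G(x)+G(x'))$ is a possible observation for both codes, and a global minimizer of its loss is within $R$ of each.

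Fix $\xs$ and $R'\in(R,\pi/2)$, and let $\Omega=\{x:\angle(x,\xs)\ge R'\}$. For $x\in\Omega$, the possible values of $\nabla H(x)$ form a compact convex set that omits $0$. By separation there is a tangent vector $v$ with
\[
\langle dG_xv,G(\xs)\rangle>\delta\|dG_xv\| .
\]
This condition is open in $(x,v)$ and convex in $v$. A partition of unity therefore gives a smooth vector field on $S^n$ that satisfies it throughout $\Omega$.

Follow this vector field in both time directions from a point orthogonal to $\xs$. On the compact set $\Omega$, the bounded function $S$ increases along the field at a rate bounded away from zero. So both trajectories reach $\{\angle(\cdot,\xs)=R'\}$ in finite time, and we stop them there. Their images under $G$ have total length at most $2/\delta$, because $|S|\le1$. The two arcs can thus be cut into at most $\delta^{-2}+2$ pieces in all, each with an image of length at most $2\delta$. By \eqref{eq:twopoint} and the triangle inequality,
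\[
2(\pi/2-R')\le2R(\delta^{-2}+2).
\]
Let $R'\downarrow R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded} (b)]
Use $g_{a,p}$, where $a=\delta^{2/3}$ and $p$ is the largest odd integer with $\delta(ap+\sqrt p)^{1/2}<\frac2\pi(1-a)$. Then $ap$ and $\kappa$ both equal $\frac4{\pi^2\delta^2}(1+O(\delta^{2/3}))$. At a critical point, $|\nabla S|\le\delta\sqrt\kappa<\frac2\pi(1-a)$. Lemma~\ref{lem:kernel}(b) gives $\sin\alpha\le2/(\pi ap)$, which is the claimed radius.

Consider the two caps of this radius around $\pm\xs$. The squared norm of a derivative of $G$ is the variance of the same derivative of $Z$. So by Lemma~\ref{lem:field}(b), the noise contributes at most $C\delta\sqrt{\kappa p}=o(\kappa)$ to $D^2H$. Also $p|z|^2=o(1)$ on the caps. By Lemma~\ref{lem:kernel}(c), $H$ is strictly concave in the chart of one cap and strictly convex in that of the other. Its only critical points are therefore its maximizer and its minimizer.
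\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded} (c)]
Let $R$ now be the supremum over local minimizers, so that \eqref{eq:twopoint} still holds. We may assume $R<\beta:=\delta^{1/8}$. Take $x_0$ from \eqref{eq:flat}. By Lemma~\ref{lem:decay}, the Hessian of $S$ at $x_0$ has norm less than $\Lambda=C\delta^{-1/2}$.

For $u\perp x_0$, the function $\langle G(x),dG_{x_0}u\rangle=g'(x\cdot x_0)\,x\cdot u$ has gradient $\kappa u$ and Hessian $0$ at $x_0$. The function $\langle G(x),G(x_0)\rangle$ has gradient $0$ and Hessian $-\kappa\,\Id$ there. Hence the noise
\[
\eta=\kappa^{-1}\big(\Lambda\,G(x_0)-dG_{x_0}\nabla S(x_0)\big)
\]
makes $x_0$ a strict local minimizer of the loss. Since $R<\beta$, we must have $\|\eta\|>\delta$. This gives
\[
\delta\sqrt\kappa<\frac2{\pi-2\beta}+\frac{C\sqrt\delta}{\delta\sqrt\kappa},
\]
so $\delta\sqrt\kappa\le2/\pi+o(1)$. Two points at angle $(\pi-o(1))\delta^2$ then have images within $2\delta$, and \eqref{eq:twopoint} finishes the proof.
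\end{proof}

\subsection{Denoising with white noise}

In the last proof an adversary placed a local minimizer by hand. Our main result says that random noise does so too, and identifies the gain at which this becomes unavoidable. Put
\[
\kappa_*=\frac{2}{\pi^2\delta^2\log(1/\delta)} .
\]

\begin{theorem}\label{thm:white}
Fix $0<\eps<1$, and consider white noise of level $\delta\to0$.
\begin{enumerate}
\item[\textbf{(a)}] Let $n\ge1$. There is a polynomial activation with $\kappa\ge(1-\eps)\kappa_*$ whose loss has exactly two critical points with probability $1-o(1)$. Its global minimizer satisfies $\E|\hat x-\xs|^2\le(1+o(1))\delta^2/\kappa$.
\item[\textbf{(b)}] Let $n\ge5$. For every admissible activation with $\kappa\ge(1+\eps)\kappa_*$, with probability $1-o(1)$ the loss has at least two local minimizers $\hat x$ with $\angle(\hat x,\xs)\ge\eps/60$.
\end{enumerate}
The $o(1)$ terms are uniform in $n$ and in the activation.
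\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:white} (a)]
Use $g_{a,p}$, where $a=\eps/8$ and $p$ is the largest odd integer with $ap\le(1-\eps/2)\kappa_*$. Then $\kappa=(1-\eps/2+o(1))\kappa_*$, $p=O(\kappa)$ and $\log p=(2+o(1))\log(1/\delta)$. Lemmas~\ref{lem:field}(b) and \ref{lem:kernel}(a) give, for every $x$,
\begin{equation}\label{eq:hess}
\E\sup_{|z|\le p^{-1/2}}\|D^2Z^x(z)\|\le C\sqrt{n\kappa p}.
\end{equation}

Cover $S^n$ by $(C\sqrt p)^n$ caps $\{x_z:|z|\le p^{-1/2}\}$. On such a cap, $|\nabla Z(x_z)|\le2|DZ^x(z)|$. By \eqref{eq:hess} and $\E|\nabla Z(x)|^2=n\kappa$, the supremum of $|\nabla Z|$ over the cap has mean at most $C\sqrt{n\kappa}$. It is a supremum of Gaussians of variance $\kappa$. Apply Borell--TIS with $s^2=n\kappa(\log p+\sqrt{\log p})$ and take a union bound. With probability $1-o(1)$,
\[
\sigma\sup|\nabla Z|\le(1+o(1))\,\delta\sqrt{\kappa\log p}=(1+o(1))\tfrac2\pi\sqrt{1-\eps/2}<\tfrac2\pi(1-a).
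\]
By Lemma~\ref{lem:kernel}(b), all critical points then have $\sin\alpha\le1/(ap)$. In particular they lie in the caps $\mathcal C_\pm=\{(\pm\xs)_z:p|z|^2\le\sqrt\delta\}$.

Let $\mathcal A$ be the event that $\sigma\sup|Z|\le\delta^{3/4}$ and that $\sigma\|D^2Z^{\pm\xs}\|\le\sqrt\delta\,\kappa$ on $\mathcal C_\pm$. The first supremum has mean $O(\delta\sqrt{\log(1/\delta)})$ and variances at most $\delta^2$. The other two have mean $O(\delta\kappa)$ and variances $O(\delta^2\kappa^2)$. So Borell--TIS gives $\PP(\mathcal A^c)=O(\delta^{10})$. On $\mathcal A$, Lemma~\ref{lem:kernel}(c) shows that $D^2H=\mp\kappa\,\Id+o(\kappa)$ on $\mathcal C_\pm$. Each cap thus contains at most one critical point, which proves the first claim.

On $\mathcal A$, the global minimizer satisfies $a(1-(\hat x\cdot\xs)^p)\le1-S(\hat x)\le2\delta^{3/4}$, so $\hat x\in\mathcal C_+$. Strong concavity gives $|\hat x-\xs|\le(1+o(1))\sigma|\nabla Z(\xs)|/\kappa$. Now square and take expectations. The event $\mathcal A^c$ contributes $O(\delta^{10})=o(\delta^2/\kappa)$.
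\end{proof}

Part (b) needs two lemmas. The first concerns a field with frequencies $\sqrt{\lambda_k}$ at least $K$. It says that among nearly $K^n$ separated points there is one where the field cancels a prescribed slope and also has a pronounced peak. The second moment method alone loses a factor that is exponential in $n$. We recover it by concentration of measure, an idea that goes back to Frieze \cite{frieze}.

\begin{lemma}\label{lem:trap}
Fix $0<\gamma\le1/10$. Let $n\ge5$, and let $Y\neq0$ be a field whose weights are supported on $K^2\le\lambda_k\le\rho^{-2}$. Put
\[
V=\mu_1(Y),\qquad b=\rho\sqrt{\mu_2(Y)},\qquad\tau=b/\sqrt V,\qquad\ell=\sqrt{n\log K},
\]
and suppose $1/\log K\le\tau\le\gamma/30$. Let $X\subset S^n$ have at least $K^{(1-2\gamma)n}$ points, with $\sin\angle(x,x')\ge K^{\gamma-1}$ for distinct $x,x'\in X$. Let $s_x\in x^\perp$ be deterministic vectors with $|s_x|^2\le2(1-4\gamma)V\ell^2$. Then with probability $1-o(1)$, some $x\in X$ satisfies
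\[
Y(x_z)+s_x\cdot z\le Y(x)-\gamma\rho b\ell/40\qquad\text{for all }|z|=\rho .
\]
In this lemma and its proof, $o(\cdot)$ refers to $K\to\infty$ and is uniform in everything except $\gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: one point.} Let $Y_k$ be the component of $Y$ of degree $k$, and put
\[
B_x=\mu_2^{-1/2}\sum_k\lambda_kY_k(x),\qquad W_x=\big(B_x,\ V^{-1/2}\nabla Y(x)\big).
\]
Then $W_x$ is a standard Gaussian vector of dimension $n+1$. Let $|z|=\rho$ and $t=(1+\rho^2)^{-1/2}$. Regression on $W_x$ gives
\[
Y(x_z)-Y(x)=-AB_x+A'\,\nabla Y(x)\cdot z+R_x(z),
\]
where the process $R_x$ is independent of $W_x$, and
\[
A=\mu_2^{-1/2}\sum_kw_k\lambda_k(1-P_k(t)),\qquad A'=\frac tV\sum_kw_kP_k'(t).
\]
We have $\rho^2/4\le1-t\le\rho^2/2$, $|P_k''|\le\lambda_k^2$, $\lambda_k\rho^2\le1$ and $\rho\le\tau$. Taylor expansion at $1$ therefore gives
\[
A\ge\rho b/6,\qquad1-\tau^2\le A'\le1 .
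\]
The residual $R_x(z)$ is the Taylor remainder $Y(x_z)-Y(x)-\nabla Y(x)\cdot z$ minus its conditional mean given $W_x$. Since $\rho^2\mu_3\le\mu_2$, Lemma~\ref{lem:field}(b) yields $\E\sup|R_x|\le C\rho b\sqrt n=o(\rho b\ell)$. Define the independent events
\[
E_x=\{\gamma\ell\le B_x\le\gamma\ell+1,\ |\nabla Y(x)+s_x|\le b\sqrt n\},\qquad F_x=\{\sup|R_x|\le\gamma\rho b\ell/30\}.
\]
By Markov's inequality, $\PP(F_x)=1-o(1)$. On $E_x$ we have $|A'\nabla Y(x)+s_x|\le\tau^2|s_x|+b\sqrt n$. So on $E_x\cap F_x$, for all $|z|=\rho$ and large $K$,
\begin{equation}\label{eq:depth}
Y(x_z)-Y(x)+s_x\cdot z\le\rho b\Big(-\frac{\gamma\ell}6+\sqrt2\,\tau\ell+\sqrt n+\frac{\gamma\ell}{30}\Big)\le-h,\qquad h:=\frac{\gamma\rho b\ell}{20}.
\end{equation}
A ball of radius $\tau\sqrt n$ in $\mathbb R^n$ contains a cube of side $2\tau$. Hence, for large $K$,
\[
\PP(E_x)\ge\frac{(2\tau)^n}{(2\pi)^{(n+1)/2}}\exp\Big(-\tfrac12(\gamma\ell+1)^2-\tfrac12\big(\sqrt{2(1-4\gamma)}\,\ell+\sqrt n\big)^2\Big)\ge K^{-(1-3\gamma)n}.
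\]
It follows that $M:=\sum_{x\in X}\PP(E_x)\ge K^{\gamma n}$.

\emph{Step 2: two points.} Let $x\ne x'$ be in $X$, with $x\cdot x'=\cos\alpha$. The blocks of the cross-covariance of $W_x$ and $W_{x'}$ have operator norms at most
\[
\frac{\sum_kw_k\lambda_k^2|P_k|}{\mu_2},\qquad\frac{\sum_kw_k\lambda_k|P_k'|\sin\alpha}{\sqrt{\mu_1\mu_2}},\qquad\frac{\sum_kw_k(|P_k'|+|P_k''|\sin^2\alpha)}{\mu_1},
\]
with the polynomials evaluated at $\cos\alpha$. Now $\sqrt{\lambda_k}\sin\alpha\ge K^\gamma$ and $\mu_{3/2}\le\sqrt{\mu_1\mu_2}$. By Lemma~\ref{lem:decay}, the cross-covariance has norm at most $\zeta=CK^{-2\gamma}$. So the covariance of $(W_x,W_{x'})$ has spectrum in $[1-\zeta,1+\zeta]$. The joint density at $(\xi,\xi')$ is then at most
\[
(1-\zeta)^{-(n+1)}\exp\big(\tfrac\zeta2(|\xi|^2+|\xi'|^2)\big)
\]
times the product density. Since $|W_x|^2\le3\ell^2$ on $E_x$, we obtain $\PP(E_x\cap E_{x'})\le e^{C\zeta\ell^2}\PP(E_x)\PP(E_{x'})$.

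The number of $x$ for which $E_x\cap F_x$ occurs thus has mean $(1-o(1))M$ and second moment at most $M+e^{C\zeta\ell^2}M^2$. Put
\[
\Psi=\max_{x\in X}\ \min_{|z|=\rho}\ \big(Y(x)-Y(x_z)-s_x\cdot z\big).
\]
By \eqref{eq:depth} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:second}
\PP(\Psi\ge h)\ge(1-o(1))e^{-C\zeta\ell^2}.
\end{equation}

\emph{Step 3: concentration.} If $\ell^2\le K^\gamma$, then \eqref{eq:second} proves the lemma. Suppose $\ell^2>K^\gamma$. Each $Y(x)-Y(x_z)$ has variance at most $V\rho^2$. So $\Psi$ is a $\rho\sqrt V$-Lipschitz function of the finitely many standard Gaussians that define $Y$. The sets $\{\Psi\ge h\}$ and $\{\Psi\le h/2\}$ are therefore at distance at least $\gamma\tau\ell/40$. Maurey's inequality and \eqref{eq:second} give
\[
\PP(\Psi\le h/2)\le2\exp\Big(-\ell^2\Big(\frac{c\gamma^2}{\log^2K}-CK^{-2\gamma}\Big)\Big)=o(1).\qedhere
\]
\end{proof}

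A general activation can spread its gain over many scales, and the other scales might destroy the peak. The second lemma selects a band to which Lemma~\ref{lem:trap} applies. At the scale $\rho$, the frequencies below this band are nearly affine and those above it are nearly constant.

\begin{lemma}\label{lem:band}
Let $\theta$ be admissible, let $0<\chi\le1/8$, and let $J_0\ge1$ be an integer with $4^{J_0}\le\chi\kappa$. There are integers $I>J\ge J_0$ with the following properties. Split $Z=Z_\lo+Y+Z_\hi$ into independent fields according to $\lambda_k<4^J$, $4^J\le\lambda_k<4^I$ and $\lambda_k\ge4^I$. Put $\rho=2^{-I}$, $V=\mu_1(Y)$ and $b^2=\rho^2\mu_2(Y)$. Then
\begin{enumerate}
\item[\textbf{(a)}] $JV\ge(1-5\chi)J_0\kappa$;
\item[\textbf{(b)}] $c\chi^2/J\le b^2/V\le8\chi$;
\item[\textbf{(c)}] $\rho^2\mu_2(Z_\lo)\le8b^2$ and $\mu_{1/2}(Z_\hi)\le8\rho b^2$.
\end{enumerate}
\end{lemma}
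\begin{proof} See Appendix~\ref{app:band}. \end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:white} (b)]
Let $\gamma=\eps/30$, $\chi=\gamma^2/7200$ and $J_0=\lfloor(1-\gamma)\log_2(1/\delta)\rfloor$. For small $\delta$ we have $4^{J_0}\le\delta^{2\gamma-2}\le\chi\kappa$, so Lemma~\ref{lem:band} applies. Put $K=2^J$, which tends to infinity, and use the notation of Lemma~\ref{lem:trap}. Lemma~\ref{lem:band}(b) gives $1/\log K\le\tau\le\gamma/30$ for small $\delta$. Lemma~\ref{lem:band}(a) gives
\begin{equation}\label{eq:budget}
2V\ell^2\ge2(1-2\gamma)\,n\kappa\log(1/\delta)\ge(1-2\gamma)(1+30\gamma)\Big(\frac2{\pi\sigma}\Big)^2 .
\end{equation}

\emph{The signal.} Take $x_0$ from \eqref{eq:flat} with $\beta=\gamma$. By Lemma~\ref{lem:decay}, the gradient and Hessian of $S$ are bounded by $C\gamma^{-4}$ within angle $\gamma/2$ of $x_0$. Choose $r_0=c\gamma^5\le\gamma/4$ so that $|\nabla S|\le\frac2\pi(1+2\gamma)$ on the cap $\mathcal C=\{(x_0)_z:|z|\le r_0\}$. Since $\gamma\le1/30$, we have $(1+2\gamma)^2\le(1-5\gamma)(1-2\gamma)(1+30\gamma)$. So \eqref{eq:budget} yields
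\begin{equation}\label{eq:slope}
|\nabla S(x)/\sigma|^2\le2(1-5\gamma)V\ell^2\qquad(x\in\mathcal C).
\end{equation}
Moreover $1/\sigma\le C\sqrt V\ell$ and $b\ge\rho K\sqrt V$. Hence, for $x\in\mathcal C$ and $|z|=\rho$,
\begin{equation}\label{eq:sigrem}
\sigma^{-1}|S(x_z)-S(x)-\nabla S(x)\cdot z|\le C\gamma^{-4}\rho^2/\sigma\le C\gamma^{-4}\rho b\ell/K=o(\rho b\ell).
\end{equation}

\emph{The candidate points.} Take a maximal $2K^{\gamma-1}$-separated subset of $\{|z|\le r_0\}$, and let $X_0\subset\mathcal C$ be its image. Distinct points of $X_0$ satisfy $\sin\angle(x,x')\ge K^{\gamma-1}$. Comparing volumes, $|X_0|\ge(r_0K^{1-\gamma}/2)^n\ge2K^{(1-2\gamma)n}$ for small $\delta$.

\emph{The other frequencies.} Let $\nu=(\log(1/\delta))^{-1/4}$. Call $x\in X_0$ \emph{good} if
\begin{gather*}
|\nabla Z_\lo(x)|\le\nu\sqrt V\ell,\\
\sup_{|z|\le\rho}\big|(Z_\lo+Z_\hi)(x_z)-(Z_\lo+Z_\hi)(x)-\nabla Z_\lo(x)\cdot z\big|\le\nu\rho b\ell .
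\end{gather*}
The first quantity has mean at most $\sqrt{n\kappa}\le C\nu^2\sqrt V\ell$, by \eqref{eq:budget}. The second has mean at most $C\rho b\sqrt n\le C\nu^2\rho b\ell$. This follows from Lemma~\ref{lem:band}(c), using Lemma~\ref{lem:field}(b) for $Z_\lo$ and Lemma~\ref{lem:field}(a) for $Z_\hi$. So each point fails to be good with probability at most $C\nu$. By Markov's inequality, with probability $1-o(1)$ the set $X$ of good points contains at least half of $X_0$.

\emph{Conclusion.} Condition on a realization of $(Z_\lo,Z_\hi)$ with this property. This does not change the law of $Y$. For $x\in X$ put $s_x=\nabla S(x)/\sigma+\nabla Z_\lo(x)$. By \eqref{eq:slope}, $|s_x|^2\le2(1-4\gamma)V\ell^2$ for small $\delta$. Lemma~\ref{lem:trap}, goodness and \eqref{eq:sigrem} now give, with probability $1-o(1)$, a point $x\in\mathcal C$ with
\[
\sigma^{-1}\big(H(x_z)-H(x)\big)\le-(\gamma/40-o(1))\rho b\ell<0\qquad\text{for all }|z|=\rho .
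\]
The maximum of $H$ on $\{x_z:|z|\le\rho\}$ is therefore attained in the interior. It is a local minimizer of the loss, at spherical distance at most $r_0+\rho<\gamma/2$ from $x_0$. Its angle with $\pm\xs$ is at least $\gamma/2=\eps/60$.

Finally, repeat the argument at the point $2(x_0\cdot\xs)\xs-x_0$. It also satisfies \eqref{eq:flat}, and its spherical distance from $x_0$ is at least $2\gamma$. This gives a second local minimizer.
\end{proof}

To turn the threshold into a bound on accuracy, fix any function $\beta(\delta)\to0$. Call an admissible activation \emph{benign} if, with probability at least $1/2$, at most one local minimizer has $\angle(\hat x,\xs)>\beta(\delta)$. This weak requirement covers both uniqueness of the local minimizer and the conclusion of \cite{jmv} that all critical points are near $\pm\xs$.

\begin{corollary}\label{cor:risk}
Under white noise, uniformly in $n\ge5$,
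\[
\inf_{\theta\ \mathrm{benign}}\ \inf_{\hat x}\ \sup_{\xs}\ \big(\E|\hat x(y)-\xs|^2\big)^{1/2}=\Big(\frac\pi{\sqrt2}+o(1)\Big)\delta^2\sqrt{\log(1/\delta)},
\]
where the inner infimum is over all estimators. Least squares with a polynomial activation attains this value.
\end{corollary}

\begin{proof}
The right side is $(1+o(1))\delta/\sqrt{\kappa_*}$. The upper bound is Theorem~\ref{thm:white}(a), with $\eps$ arbitrarily small. By Theorem~\ref{thm:white}(b), benign activations have $\kappa\le(1+o(1))\kappa_*$. It remains to prove the van Trees inequality (compare \cite{gl})
\begin{equation}\label{eq:vt}
\E|\hat x-x|^2\ge\frac{\delta^2}{\kappa+\delta^2}
\end{equation}
when the true code $x$ is uniform on $S^n$.

Suppose first that only the harmonics of degree at most $N$ are observed. Let $s\in x^\perp$ be the spherical gradient in $x$ of the log-likelihood. Then $\E|s|^2\le n\kappa/\sigma^2=n^2\kappa/\delta^2$. Linear functions are eigenfunctions of $-\Delta_{S^n}$ with eigenvalue $n$, so integration by parts gives $\E[\hat x\cdot(s-nx)]=0$ for bounded $\hat x$. Hence $\E[(\hat x-x)\cdot(s-nx)]=n$, and Cauchy--Schwarz gives \eqref{eq:vt}. Apply this to the posterior mean and let $N\to\infty$. By martingale convergence, \eqref{eq:vt} holds for the full posterior mean, and so for every estimator.
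\end{proof}

\section{Discussion and open problems}

The barrier is caused by the landscape requirement. To see this, take $g(t)=t^p$ with $p$ odd. A global minimizer has $S(\hat x)\ge1/2$, and hence $|\hat x-\xs|^2\le2/p$, if either $\|\eta\|\le1/2$ or $\sigma\sup|Z|\le1/4$. For bounded noise we may let $p\to\infty$. For white noise, Lemma~\ref{lem:field}(a) and Borell--TIS allow $\log p=c/\delta^2$ with failure probability at most $e^{-c/\delta^2}$. This gives the last row of Table~\ref{tab}, in line with the classical theory of modulation.

Our results also suggest a different way to compare activations. The quantity $T=\inf|g'|$ is largest for the identity. At small noise, the optimal activations instead combine a large gain with a large angular slope $g'(t)\sqrt{1-t^2}$ away from the poles. Their degree grows as the noise decreases, and we do not know the smallest degree that attains the optimal constants.

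Three questions remain open. First, Theorem~\ref{thm:white}(b) uses $n\ge5$ through Lemma~\ref{lem:decay}, and we have not proved it for smaller $n$. Second, the bound for bounded noise holds for all generators, while the bound for white noise uses rotation invariance. Can a generator without this symmetry remove the logarithm? Third, we have bounded what a guarantee on the whole landscape can achieve. A particular algorithm may avoid spurious minimizers even when they exist, and it would be interesting to find the best accuracy of gradient descent from a random start.

\appendix

\section{Proofs of Lemmas~\ref{lem:decay} and \ref{lem:field}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Write $\lambda=\lambda_{n,k}\ge1$ and $\omega=\sqrt\lambda\sin\alpha$. If $\omega\le1$, use $|P_k^{(r)}|\le\lambda^r$. Suppose $\omega>1$, and let $Q=P_{n-4,k+2}$. By Proposition~\ref{prop:classical},
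\[
Q''=\lambda_{n-4,k+2}\,\lambda_{n-2,k+1}\,P_{n,k}.
\]
Here $\lambda_{n-2,k+1}=1+\frac n{n-2}\lambda$ and $\lambda_{n-4,k+2}=1+\frac{n-2}{n-4}\lambda_{n-2,k+1}$, so both factors lie in $[\lambda,9\lambda]$.

The function $\psi(\alpha)=Q(\cos\alpha)$ is a convex combination of cosines. By Cauchy--Schwarz and \eqref{eq:moments}, $|\psi^{(i)}|\le|\psi^{(2i)}(0)|^{1/2}\le C\lambda^{i/2}$ for $1\le i\le4$. Induction on $j$ gives
\[
Q^{(j)}(\cos\alpha)=\Big(-\frac1{\sin\alpha}\frac d{d\alpha}\Big)^j\psi=\sum_{i=1}^jc_{j,i}(\alpha)\,\psi^{(i)}(\alpha)\sin^{i-2j}\alpha
\]
with universal trigonometric polynomials $c_{j,i}$. For $j\le4$ the absolute value is at most $C\omega^j\sin^{-2j}\alpha=C\lambda^j\omega^{-j}$. Take $j=r+2$ and divide by $\lambda^2$. The bound on $g$ follows by summing against the weights.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
We have $2(1-P_k(x\cdot x'))\le\min(4,\lambda_k|x-x'|^2)\le2\sqrt{\lambda_k}\,|x-x'|$. Therefore
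\[
\E|U(x)-U(x')|^2\le\min\big(4,\ \mu_1|x-x'|^2,\ 2\mu_{1/2}|x-x'|\big).
\]
The chart is $1$-Lipschitz. Both $S^n$ and the unit ball of $\mathbb R^n$ have covering numbers at most $(C/s)^n$ at scales $s\le1$. Dudley's bound gives (a).

For (b), the chart sends a unit-speed line $z+su$ to a great circle, with arclength $\arctan((s-s_0)/h)$ for some $s_0$ and some $h\ge1$. The first three derivatives of this arclength are bounded by $2$. Along a unit-speed great circle, the $r$-th derivative of $U$ has variance $|m^{(2r)}(0)|\le C\mu_r$. Since $\mu_1\le\mu_2\le\mu_3$, the chain rule bounds the variance of $D^rU^x(z)[u,\dots,u]$ by $C\mu_r$. Polarization extends this to mixed derivatives.

Consequently the process $D^2U^x(\rho e)[u,u]$, indexed by $e$ and $u$ in the unit ball, is $C(\sqrt{\mu_2}+\rho\sqrt{\mu_3})$-Lipschitz in $L^2$. It vanishes at $u=0$, and Dudley's bound finishes the proof.
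\end{proof}

\section{Proof of Lemma~\ref{lem:band}}\label{app:band}

For $j\ge0$ put
\[
v_j=\sum_{4^j\le\lambda_k<4^{j+1}}w_k\lambda_k,\qquad V_j=\sum_{i\ge j}v_i .
\]
Then $V_0=\kappa$ and $V_{J_0}\ge\kappa-4^{J_0}\ge(1-\chi)\kappa$.

\emph{The lower cutoff.} Admissibility implies $jV_j\to0$. Choose $J\ge J_0$ to maximize $JV_J$. Then
\begin{equation}\label{eq:tail}
JV_J\ge(1-\chi)J_0\kappa,\qquad V_j\le\frac{2JV_J}{j+1}\quad(j\ge0).
\end{equation}
The second bound follows from maximality if $j\ge J_0$, and from $V_j\le\kappa$ and the first bound if $j<J_0$. For $j<J$ we have $J/(j+1)\le J-j$, so
\begin{equation}\label{eq:low}
\sum_{j<J}v_j4^j\le2V_J4^J\sum_{i\ge1}i4^{-i}\le V_J4^J .
\end{equation}

\emph{The upper cutoff.} For $i\ge J$ put
\[
q_i=\sum_{J\le j<i}v_j4^{j-i},\qquad Q_i=\sum_{i'\ge i}q_{i'} .
\]
Then $Q_J=V_J/3$, and
\[
q_{i+1}=\tfrac14(q_i+v_i),\qquad Q_{i+1}=\tfrac14(Q_i+V_i).
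\]
By induction and \eqref{eq:tail}, $Q_i\le2JV_J/(i+1)$. Let $i_*$ be the first index with $Q_{i_*}\le\chi V_J$. Then $i_*>J$, and $Q_{i_*}\ge Q_{i_*-1}/4>\chi V_J/4$. Choose $I\ge i_*$ to maximize $q_I$. The recursions give
\begin{equation}\label{eq:I}
q_I\le\chi V_J,\qquad V_I\le4Q_{I+1}\le4\chi V_J,\qquad v_j\le4q_{j+1}\le4q_I\quad(j\ge I).
\end{equation}
For $N=\lceil16J/\chi\rceil$ we have $Q_N\le\chi V_J/8$. Hence $N>i_*$ and
\begin{equation}\label{eq:qI}
Nq_I\ge Q_{i_*}-Q_N\ge\chi V_J/8 .
\end{equation}

\emph{The three properties.} By \eqref{eq:I}, $V=V_J-V_I\ge(1-4\chi)V_J\ge V_J/2$. With \eqref{eq:tail} this proves (a). Since $q_I\le b^2\le4q_I$, part (b) follows from \eqref{eq:I} and \eqref{eq:qI}. Finally, \eqref{eq:low} and \eqref{eq:I} give
\[
\mu_2(Z_\lo)\le4V_J4^J\le8V4^J\le8\mu_2(Y),\qquad\mu_{1/2}(Z_\hi)\le\sum_{j\ge I}v_j2^{-j}\le8\rho q_I\le8\rho b^2 ,
\]
which is (c). \qed

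\begin{thebibliography}{99}
\small
\bibitem{at} R.~Adler and J.~Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{ab} A.~Auffinger and G.~Ben Arous. Complexity of random smooth functions on the high-dimensional sphere. \emph{Ann. Probab.} 41, 2013. arXiv:1110.5872.
\bibitem{bcns} D.~Belius, J.~\v Cern\'y, S.~Nakajima and M.~Schmidt. Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. arXiv:2104.06345.
\bibitem{bmmn} G.~Ben Arous, S.~Mei, A.~Montanari and M.~Nica. The landscape of the spiked tensor model. \emph{Comm. Pure Appl. Math.} 72, 2019. arXiv:1711.05424.
\bibitem{bora} A.~Bora, A.~Jalal, E.~Price and A.~Dimakis. Compressed sensing using generative models. \emph{ICML}, 2017.
\bibitem{cocola} J.~Cocola. Signal recovery with non-expansive generative network priors. arXiv:2204.13599.
\bibitem{frieze} A.~Frieze. On the independence number of random graphs. \emph{Discrete Math.} 81, 1990.
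\bibitem{fyodorov} Y.~Fyodorov. High-dimensional random fields and random matrix theory. \emph{Markov Process. Related Fields} 21, 2015.
\bibitem{gl} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{hand} P.~Hand and V.~Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. \emph{COLT}, 2018. arXiv:1705.07576.
\bibitem{heckel} R.~Heckel, W.~Huang, P.~Hand and V.~Voroninski. Rate-optimal denoising with deep neural networks. arXiv:1805.08855.
\bibitem{hs} B.~Huang and M.~Sellke. Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677.
\bibitem{jmv} R.~Jin, D.~G.~Mixon and S.~Villar. SUNLayer: Stable denoising with generative networks. arXiv:1803.09319.
\bibitem{kim} J.~Kim, I.~Fiete and D.~Schwab. Superlinear precision and memory in simple population codes. arXiv:2008.00629.
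\bibitem{maurey} B.~Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.} 1, 1991.
\bibitem{merhav} N.~Merhav. Trade-offs between weak-noise estimation performance and outage exponents in nonlinear modulation. arXiv:1802.04627.
\bibitem{schoenberg} I.~J.~Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.} 9, 1942.
\bibitem{shannon} C.~E.~Shannon. Communication in the presence of noise. \emph{Proc. IRE} 37, 1949.
\bibitem{subag} E.~Subag. The complexity of spherical $p$-spin models: a second moment approach. \emph{Ann. Probab.} 45, 2017.
\bibitem{szego} G.~Szeg\H o. \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem{wj} J.~Wozencraft and I.~Jacobs. \emph{Principles of Communication Engineering}, Chapter 8. Wiley, 1965.
\bibitem{ziegel} J.~Ziegel. Convolution roots and differentiability of isotropic positive definite functions on spheres. \emph{Proc. Amer. Math. Soc.} 142, 2014. arXiv:1201.5833.
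\end{thebibliography}

\end{document}
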